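\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathbb{G}}

\title{\textsc{Gaussian Approximation for Suprema of Empirical Processes: A Counterexample and a Short Proof of the Sharp Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit the entropy-free Gaussian approximation theorem for suprema of empirical processes in \citet{G23a}. That theorem cannot be proved as stated, because it is false: for an explicit finite class of bounded functions its bound tends to zero while the Kolmogorov distance tends to one. We prove a corrected inequality under the same hypotheses. It carries two entropy factors, and we show that the exponent of neither can be lowered. For $d$ functions, the constant that was claimed to be absolute has exact order $(\log 3d)^{5/3}$. The proof is short and self-contained. It uses Lindeberg's replacement method with a heavy-tailed kernel, for which each replacement costs only a shift of the threshold. It needs no Stein equation, no truncation, and no recursive bound on the Kolmogorov distance.
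\end{abstract}

\section{Introduction}

\subsection{Approximating suprema without lower bounds on the variances}

Let $X_1,\ldots,X_n$ be i.i.d.\ with law $P$, and let $\F_n$ be a class of measurable functions with envelope $F_n$. Write $\GG_n(f)=n^{-1/2}\sum_{i=1}^n(f(X_i)-Pf)$ for the empirical process and $G_P$ for the centered Gaussian process with the same covariance function. The subject of this paper is the distance
\begin{align*}
\varrho_n:=\sup_{s\ge0}\Big|\PP\{\|\GG_n\|_{\F_n}\le s\}-\PP\{\|G_P\|_{\F_n}\le s\}\Big|,
\end{align*}
where $\|\cdot\|_{\F_n}$ is the supremum of the absolute value over $\F_n$. The main result of \citet[Theorem 6, with Proposition 1 as its finite-dimensional form]{G23a} asserts that, for an absolute constant $C$ and all $M\ge0$,
\begin{align}\label{eq:claim}
\varrho_n\le C\big(R_n(M)+\sqrt{r_n}\big).
\end{align}
Here $r_n$ is a discretization error, which can be taken to be zero for finite classes, and
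\begin{align*}
R_n(M):=\frac{\|F_n\|_{P,3}}{\sqrt{n^{1/3}\Var(\|G_P\|_{\F_n})}}
+\frac{\|F_n\mathbf{1}\{F_n>M\}\|_{P,3}^3}{\|F_n\|_{P,3}^3}
+\frac{\E\|G_P\|_{\F_n}+M}{\sqrt{n\Var(\|G_P\|_{\F_n})}}.
\end{align*}
Inequality~\eqref{eq:claim} was meant to remove two restrictions from the theory of \citet{CCK14b}. We find that only one of them can be removed.
\begin{itemize}
\item \emph{Entropy conditions.} Inequality~\eqref{eq:claim} is false, even for finite classes of bounded functions with equal variances. We therefore do not prove it as stated. We prove it with two additional powers of the metric entropy and show that both powers are the smallest possible.
\item \emph{Lower bounds on weak variances.} These are indeed unnecessary. The corrected inequality involves only the largest variance in the class and the third moment of the envelope. It also does without the second and third terms of $R_n(M)$.
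\end{itemize}

\subsection{Contributions and overview of the results}

Section~\ref{sec:vec} treats random vectors. It contains the counterexample (Proposition~\ref{prop:counter}), the corrected inequality (Proposition~\ref{prop:main}), and a matching lower bound (Proposition~\ref{prop:sharp}). Section~\ref{sec:ep} carries these results over to empirical processes (Theorems~\ref{thm:main} and~\ref{thm:sharp}). Appendices~\ref{app:ex}--\ref{app:auxproofs} contain the examples, three lemmas, and all proofs.

The simplification comes from the choice of test function. Lindeberg's method with a uniform bound on third derivatives gives only the rate $n^{-1/8}$. To reach $n^{-1/6}$, one usually shows that the partially replaced sums rarely fall near the threshold. This requires the Gaussian approximation that is being proved, and so leads to a recursion. We use a test function whose Taylor remainder is bounded \emph{pointwise} by its derivative in the threshold (Lemma~\ref{lem:taylor}). A small shift of the threshold then absorbs the error of each replacement (Lemma~\ref{lem:swap}), and nothing has to be known about the partially replaced sums.

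\section{Weak variance-free results for the maximum norm of sums of i.i.d.\ random vectors}\label{sec:vec}

\subsection{Three basic results}

In this section $X,X_1,X_2,\ldots\in\R^d$ are i.i.d.\ and centered, with covariance matrix $\Sigma\ne\mathbf{0}$, possibly singular. Put $S_n=n^{-1/2}\sum_{i=1}^nX_i$, $Z\sim N(0,\Sigma)$, and
\begin{align*}
\ell:=\log(3d),\qquad b:=(\E\|X\|_\infty^3)^{1/3},\qquad \bar\sigma^2:=\max_{j}\Sigma_{jj}.
\end{align*}
The quantities $\varrho_n$ and $R_n(M)$ refer to the class of coordinate maps with envelope $\|\cdot\|_\infty$. Thus $\varrho_n$ is the Kolmogorov distance between $\|S_n\|_\infty$ and $\|Z\|_\infty$, and \eqref{eq:claim} reads $\varrho_n\le CR_n(M)$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants. We recall that the Gaussian Poincar\'e inequality gives
\begin{align}\label{eq:poincare}
\Var(\|Z\|_\infty)\le\bar\sigma^2 ;
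\end{align}
see \citet[Theorem 5.8]{BLM13}.

The first result disproves \eqref{eq:claim}.

\begin{proposition}[Counterexample]\label{prop:counter}
For each $n\ge1$ there is a centered $X\in\R^d$, $d=2^{4n}$, with $\|X\|_\infty\le2$ and all coordinate variances equal to $1+n^{-1/2}$, such that
\begin{align*}
\varrho_n\ge1-32n^{-1/2}\qquad\text{and}\qquad R_n(2)\le12n^{-1/6}.
\end{align*}
\end{proposition}

\begin{remark}[Where the original proof fails]
Lemma B.2 of \citet{G23a} implies that the solution of Stein's equation has vanishing mixed partial derivatives when the test function $h$ is a smoothed step function of $\|x\|_\infty$. For $\Sigma=I_2$ the equation is $\Delta u-x'\nabla u=h-\E h(Z)$. So $u$, and with it $h$, would be a function of $x_1$ plus a function of $x_2$. This is impossible when $h(0,0)=1$ and $h(t,0)=h(0,t)=h(t,t)=0$ for large $t$. The proof of that lemma loses the singular part of the second derivative of $\|x\|_\infty$, which is supported where two coordinates tie for the maximum. The anti-concentration inequality that the original proof takes from \citet{G23b} also fails, as \citet[Section 2.3]{V26} has shown.
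\end{remark}

The second result is the corrected inequality.

\begin{proposition}[Gaussian approximation]\label{prop:main}
Let $D$ be a Lipschitz constant of $t\mapsto\PP\{\|Z\|_\infty\le t\}$. Then, for all $n,d\ge1$,
\begin{align}\label{eq:mainD}
\varrho_n\le230\,D\,\ell^{2/3}\,b\,n^{-1/6}.
\end{align}
One can always take $D=4\ell/\bar\sigma$. Consequently, for all $M\ge0$,
\begin{align}\label{eq:main}
\varrho_n\le920\,(\log3d)^{5/3}\,\frac{(\E\|X\|_\infty^3)^{1/3}}{n^{1/6}\,\bar\sigma}\le920\,(\log3d)^{5/3}R_n(M).
\end{align}
\end{proposition}

The third result shows that \eqref{eq:main} is attained up to a constant, however small its right-hand side is.

\begin{proposition}[Optimality]\label{prop:sharp}
For every $d\ge64$ and $\varepsilon\in(0,1]$ there are $n\ge1$, $M\ge0$, and a centered $X\in\R^d$ such that
\begin{align*}
\varrho_n\ge\varepsilon/288\qquad\text{and}\qquad(\log3d)^{5/3}R_n(M)\lesssim\varepsilon.
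\end{align*}
Hence the smallest $C_d$ for which $\varrho_n\le C_dR_n(M)$ always holds in dimension $d$ satisfies $C_d\asymp(\log3d)^{5/3}$.
\end{proposition}

\subsection{Relation to previous work}

\begin{itemize}
\item \emph{On anti-concentration.} The closest earlier work is \citet{V26}. The bound $D\lesssim\ell/\bar\sigma$ is Proposition 5 there and rests on an argument of \citet{N03}. We include that proof for completeness and claim no novelty for it. The Gaussian part of our second example is essentially the vector in Remark 1 of the same paper. Combining the density bound with a coupling of \citet{K21}, Vijaykumar obtains the rate $\bar\sigma^{-2/3}(\ell^7/n)^{1/6}$ for sub-exponential coordinates. Proposition~\ref{prop:main} assumes only a third moment.

\item \emph{On the rates.} For unit variances, \citet[Theorem 2(i)]{CCKK26} and \citet[Corollary 1.3]{HC26} prove the bound $\E[\|Z\|_\infty]\,\ell^{2/3}bn^{-1/6}$, and the former paper gives matching lower bounds. Their results go much further than ours in other directions: they cover all rectangles, non-identical distributions, and moments of every order $q>2$. They are derived by truncation from much harder theorems for bounded summands. Unit variances allow $D\lesssim\E\|Z\|_\infty$ \citep{CCK14a}, so \eqref{eq:mainD} gives a short proof of their rate for i.i.d.\ data, centered cubes, and $q=3$. For rates in Banach spaces with smooth norms see \citet{P76}, and for examples of arbitrarily slow convergence see \citet{RT84}.

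\item \emph{On the method of proof.} The rate $n^{-1/6}$ for rectangles is due to \citet{CCK17}, who combine Slepian--Stein interpolation with truncation and a recursive inequality. We use the replacement method of \citet{L22}, the smooth maximum as in \citet{C05} and \citet{CCK13}, and a smoothing argument in the style of \citet{E45}. Comparing $S_n$ with $S_{2n}$ is also a familiar route to the central limit theorem \citep[e.g.][]{JS05}. A correction of fixed sign that absorbs a Taylor error appears, in a more elaborate form, in \citet{HC26}. The ingredient we have not seen elsewhere is the kernel with cubic decay, which lets a constant shift absorb the whole remainder for jumps of every size.
\end{itemize}

\section{Approximation results for suprema of empirical processes}\label{sec:ep}

\subsection{Empirical process notation and definitions}

We write $\|f\|_{P,q}=(P|f|^q)^{1/q}$. As usual, the suprema below are assumed to be measurable, and $G_P$ is taken to be separable and almost surely bounded. Given a pseudo-metric $\rho$ on $\F_n$ and $\delta>0$, let
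\begin{align*}
\F'_{n,\delta}:=\{f-g:\ f,g\in\F_n,\ \rho(f,g)<\delta\|F_n\|_{P,2}\},
\end{align*}
and read $G_P(f-g)$ as $G_P(f)-G_P(g)$. Let $N_n(\delta)$ be the least number of open $\rho$-balls of radius $\delta\|F_n\|_{P,2}$ with centers in $\F_n$ that cover $\F_n$. Put
\begin{align*}
H_n(\delta):=\log\big(3N_n(\delta)\big),\qquad\bar\sigma_n^2:=\sup_{f\in\F_n}\Var\big(f(X_1)\big).
\end{align*}
By \eqref{eq:poincare} and monotone convergence, $\Var(\|G_P\|_{\F_n})\le\bar\sigma_n^2$. We exclude the trivial case $\bar\sigma_n=0$.

\subsection{Gaussian approximation inequalities}

The hypotheses of the next theorem are those of Theorem 6 in \citet{G23a}. In this notation, the error $r_n$ in \eqref{eq:claim} is $\inf_{\delta>0}\psi_n(\delta)\vee\phi_n(\delta)$.

\begin{theorem}[Gaussian approximation]\label{thm:main}
Assume that $(\F_n,\rho)$ is totally bounded, that $\|F_n\|_{P,3}<\infty$, and that, for all $\delta>0$,
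\begin{align}\label{eq:moduli}
\E\|G_P\|_{\F'_{n,\delta}}\lesssim\psi_n(\delta)\sqrt{\Var(\|G_P\|_{\F_n})},\qquad
\E\|\GG_n\|_{\F'_{n,\delta}}\lesssim\phi_n(\delta)\sqrt{\Var(\|G_P\|_{\F_n})}.
\end{align}
Then, for all $n\ge1$,
\begin{align*}
\varrho_n\lesssim\inf_{\delta>0}\left\{H_n(\delta)^{5/3}\,\frac{\|F_n\|_{P,3}}{n^{1/6}\,\bar\sigma_n}+H_n(\delta)^{1/2}\sqrt{\psi_n(\delta)\vee\phi_n(\delta)}\right\}.
\end{align*}
\end{theorem}

The fraction in this bound is at most the first term of $R_n(M)$. So the two entropy factors are the only loss relative to \eqref{eq:claim}, and the next result shows that this loss is forced.

\begin{theorem}[Optimality of the entropy factors]\label{thm:sharp}
Let $\alpha,\beta\ge0$. There is a constant $C$ such that
\begin{align}\label{eq:ab}
\varrho_n\le C\Big(H_n(\delta)^\alpha R_n(M)+H_n(\delta)^\beta\sqrt{\psi_n(\delta)\vee\phi_n(\delta)}\Big)\qquad\text{for all }\delta>0,\ M\ge0,
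\end{align}
whenever the hypotheses of Theorem~\ref{thm:main} hold, if and only if $\alpha\ge5/3$ and $\beta\ge1/2$.
\end{theorem}

Inequality~\eqref{eq:claim} is the case $\alpha=\beta=0$.

\subsection{Relation to previous work}

\begin{itemize}
\item \emph{Discretization.} The passage from vectors to processes through a finite net is standard and follows \citet{CCK14b}. Theorem~\ref{thm:sharp} shows that the presence of entropy in such bounds is not caused by the method of proof.
\item \emph{Degenerate classes.} We apply anti-concentration only to the maximum over the net. No density is needed for $\|G_P\|_{\F_n}$, and the infimum of the variances over $\F_n$ may be zero.
\end{itemize}

\section{Conclusion}

Under a third moment, Gaussian approximation of suprema at the rate $n^{-1/6}$ needs no lower bound on the weak variance, but it does need control of the entropy. The sharp form of this statement follows from one Taylor estimate and one Gaussian density bound. Two matters remain outside this paper.
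\begin{itemize}
\item \emph{Structured classes.} Our lower bounds concern the worst case. They do not rule out entropy-free bounds for special classes, such as linear functionals indexed by a Euclidean ball.
\item \emph{Bootstrap results.} The bootstrap theorems and applications in \citet{G23a} are deduced from \eqref{eq:claim} and from a Gaussian comparison inequality that also fails (Remark~\ref{rem:comp}). The applications may still be valid, but they need new proofs.
\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem[Boucheron et al.(2013)]{BLM13} Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Chatterjee(2005)]{C05} Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.
\bibitem[Chernozhukov et al.(2013)]{CCK13} Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41, 2786--2819.
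\bibitem[Chernozhukov et al.(2014a)]{CCK14a} Chernozhukov, V., Chetverikov, D., and Kato, K. (2014a). Anti-concentration and honest, adaptive confidence bands. \emph{Ann. Statist.} 42, 1787--1818.
\bibitem[Chernozhukov et al.(2014b)]{CCK14b} Chernozhukov, V., Chetverikov, D., and Kato, K. (2014b). Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42, 1564--1597.
\bibitem[Chernozhukov et al.(2017)]{CCK17} Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45, 2309--2352.
\bibitem[Chernozhukov et al.(2026)]{CCKK26} Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, version of December 2026.
\bibitem[Esseen(1945)]{E45} Esseen, C.-G. (1945). Fourier analysis of distribution functions. \emph{Acta Math.} 77, 1--125.
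\bibitem[Giessing(2023a)]{G23a} Giessing, A. (2023a). Gaussian and bootstrap approximations for suprema of empirical processes. arXiv:2309.01307, version of September 2023.
\bibitem[Giessing(2023b)]{G23b} Giessing, A. (2023b). Anti-concentration of suprema of Gaussian processes and Gaussian order statistics. arXiv:2310.12119.
\bibitem[He and Cheng(2026)]{HC26} He, H. and Cheng, G. (2026). The optimal rate in the high-dimensional central limit theorem for rectangles. arXiv:2612.19649.
\bibitem[Johnson and Samworth(2005)]{JS05} Johnson, O. and Samworth, R. (2005). Central limit theorem and convergence to stable laws in Mallows distance. \emph{Bernoulli} 11, 829--845.
\bibitem[Koike(2021)]{K21} Koike, Y. (2021). Notes on the dimension dependence in high-dimensional central limit theorems for hyperrectangles. \emph{Jpn. J. Stat. Data Sci.} 4, 257--297.
\bibitem[Lindeberg(1922)]{L22} Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.} 15, 211--225.
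\bibitem[Nazarov(2003)]{N03} Nazarov, F. (2003). On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, 169--187.
\bibitem[Paulauskas(1976)]{P76} Paulauskas, V. (1976). On the rate of convergence in the central limit theorem in some Banach spaces. \emph{Teor. Veroyatnost. i Primenen.} 21, 775--791.
\bibitem[Rhee and Talagrand(1984)]{RT84} Rhee, W. and Talagrand, M. (1984). Bad rates of convergence for the central limit theorem in Hilbert space. \emph{Ann. Probab.} 12, 843--850.
\bibitem[Vijaykumar(2026)]{V26} Vijaykumar, S. (2026). A scale-free density bound for Gaussian maxima. arXiv:2605.29066.
\end{thebibliography}

\appendix

\section{Two examples}\label{app:ex}

Both examples are built from independent centered vectors $U\in\R^p$ and $V\in\R^m$ by setting
\begin{align}\label{eq:build}
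X=\big(U_j+\nu'V\big)_{1\le j\le p,\ \nu\in\{-1,1\}^m},\qquad\text{so that}\qquad\|X\|_\infty=\|U\|_\infty+\|V\|_1 .
\end{align}
The map $(U,V)\mapsto X$ is linear, so the norms of $S_n$ and $Z$ split in the same way. The vector $V$ has at most one non-zero coordinate. A sum of copies of $V$ then occupies few coordinates, whereas its Gaussian counterpart occupies all of them and has a larger $\ell_1$-norm. Below, $e_j$ are the standard basis vectors, the $g_j$ and $\tilde g_j$ are independent standard normal variables, and $\bar\Phi(t)=\PP\{g_0>t\}$.

\medskip\noindent\textbf{The first example.} Take $p=1$ and $m=4n$. Let $U$ be a random sign and let $V$ be uniform on $\{\pm n^{-1/4}e_j:1\le j\le m\}$. Then $\|X\|_\infty\le2$, and each coordinate of $X$ has variance $1+n^{-1/2}$. By the triangle inequality,
\begin{align*}
\|S_n\|_\infty\le|\bar U_n|+n^{1/4},
\end{align*}
where $\bar U_n$, the normalized sum of the $n$ signs, has variance one. Since $V$ has covariance $n^{-1/2}m^{-1}I_m$,
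\begin{align*}
\|Z\|_\infty\overset{d}{=}|g_0|+n^{-1/4}m^{-1/2}\sum_{j=1}^m|g_j|.
\end{align*}
Therefore
\begin{align*}
\E\|Z\|_\infty&=\sqrt{2/\pi}\,(1+2n^{1/4})\in[1.5n^{1/4},\,2.4n^{1/4}],\\
\Var(\|Z\|_\infty)&=(1-2/\pi)(1+n^{-1/2})\in[1/3,\,1].
\end{align*}
At $s=1.25n^{1/4}$, Chebyshev's inequality bounds both $\PP\{\|S_n\|_\infty>s\}$ and $\PP\{\|Z\|_\infty\le s\}$ by $16n^{-1/2}$. The middle term of $R_n(2)$ is zero. Hence
\begin{align}\label{eq:ex1}
\varrho_n\ge1-32n^{-1/2},\qquad R_n(2)\le\sqrt3\,\big(2n^{-1/6}+4.4n^{-1/4}\big)\le12n^{-1/6}.
\end{align}

\begin{remark}[Gaussian comparison]\label{rem:comp}
The covariance matrices of this $Z$ and of $(g_0,\ldots,g_0)$ differ by at most $n^{-1/2}$ in each entry. Yet the Kolmogorov distance between their maximum norms tends to one. So Proposition 3 of \citet{G23a} is false as well.
\end{remark}

\noindent\textbf{The second example.} Fix integers $k\ge3$ and $m\ge1$ and a number $\varepsilon\in(0,1]$. For each $n\ge m$ we construct $X$ in dimension $2^{k+m}$ such that
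\begin{align}\label{eq:ex2}
\varrho_n\ge\frac{\varepsilon}{288},\qquad\limsup_{n\to\infty}\,\inf_{M\ge0}R_n(M)\lesssim\frac{\varepsilon}{k\,m^{2/3}}.
\end{align}

\emph{The vector $U$.} Put $q=2^k-1$ and define $a$ by $2\bar\Phi(a)=1/q$. Then $a>1$ and $a^2\asymp k$. Let $U=(g_0,g_1/a,\ldots,g_q/a)$, let $Y=\|U\|_\infty$, and let $Q$ be the distribution function of $Y$. Write $c_0=\PP\{|g_0|\le1\}>0.68$. Since $\bar\Phi(a+1/a)\le e^{-1}\bar\Phi(a)$,
\begin{align*}
Q(1)=c_0(1-1/q)^q\in[c_0/4,\,c_0/e],\qquad Q(1+a^{-2})\ge c_0\big(1-1/(eq)\big)^q\ge c_0(1-1/e).
\end{align*}
It follows that
\begin{align}\label{eq:varY}
\Var(Y)\ge\PP\{Y\le1\}\,\PP\{Y\ge2\}\ge(c_0/4)\cdot2\bar\Phi(2)\ge1/150
\end{align}
and that $Q(1+a^{-2})-Q(1)\ge1/6$. Put $\eta=\varepsilon a^{-2}$. The interval $(1,1+a^{-2}]$ is covered by at most $2/\varepsilon$ intervals of length $\eta$, so some $s$ satisfies
\begin{align*}
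Q(s)-Q(s-\eta)\ge\varepsilon/12 .
\end{align*}
By Lemma~\ref{lem:anti} below, $Q$ is Lipschitz with constant $C_1a^2$ for an absolute $C_1\ge1$.

\emph{The vector $V$.} Put $\theta=1/(576C_1)$ and $\tau=2\eta/(\theta m)$. Let $V$ take each of the $2m$ values $\pm\tau\sqrt n\,e_j$ with probability $\theta^2/(2n)$, and let $V=0$ otherwise. Its covariance is $\theta^2\tau^2I_m$. Since $U$ is Gaussian,
\begin{align*}
\|S_n\|_\infty\overset{d}{=}Y+A,\qquad\|Z\|_\infty\overset{d}{=}Y+B,\qquad B=\frac{2\eta}{m}\sum_{j=1}^m|\tilde g_j|,
\end{align*}
where $A$ is the $\ell_1$-norm of the normalized sum of $n$ copies of $V$, and $A$ and $B$ are independent of $Y$.

\emph{Lower bound on $\varrho_n$.} We have $\E A\le\sqrt n\,\E\|V\|_1=2\theta\eta$. Moreover $\E B=2\eta\sqrt{2/\pi}$ and $\E B^2\le4\eta^2$. By Cauchy--Schwarz, $\E B\le\eta+2\eta\,\PP\{B\ge\eta\}^{1/2}$, whence $\PP\{B\ge\eta\}\ge(\sqrt{2/\pi}-1/2)^2\ge1/12$. Thus
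\begin{align*}
\varrho_n\ge\E[Q(s)-Q(s-B)]-\E[Q(s)-Q(s-A)]\ge\frac{\varepsilon}{144}-2C_1\theta\varepsilon=\frac{\varepsilon}{288}.
\end{align*}

\emph{Upper bound on $R_n(M)$.} Take $M=2\tau\sqrt n$ and let $n\to\infty$. The laws of $Y$ and $Z$ do not depend on $n$, and $\Var(\|Z\|_\infty)\ge1/150$ by \eqref{eq:varY}. For the first term of $R_n(M)$, Minkowski's inequality gives
\begin{align*}
b\,n^{-1/6}\le(\E Y^3)^{1/3}n^{-1/6}+(\theta^2m)^{1/3}\tau .
\end{align*}
If $\|X\|_\infty>M$, then $Y>\tau\sqrt n$ and $\|X\|_\infty\le2Y$. So the second term is at most $8\E[Y^3\mathbf{1}\{Y>\tau\sqrt n\}]/\E Y^3$, which tends to zero. The third term tends to at most $2\sqrt{150}\,\tau$. Since $\tau\asymp\varepsilon/(km)$, this proves \eqref{eq:ex2}.

\section{Auxiliary results}\label{app:aux}

\subsection{Smoothing and replacement inequalities}

Define the smooth maximum $L(x):=\log\sum_{j=1}^d(e^{x_j}+e^{-x_j})$. It is $1$-Lipschitz for $\|\cdot\|_\infty$, and
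\begin{align}\label{eq:softmax}
\|x\|_\infty\le L(x)\le\|x\|_\infty+\ell .
\end{align}
Let $T$ be a random variable, independent of everything else, with distribution function and density
\begin{align*}
K(u)=\frac12\left(1+\frac{u}{\sqrt{1+u^2}}\right),\qquad\kappa(u)=\frac{1}{2(1+u^2)^{3/2}} .
\end{align*}
Our test functions are
\begin{align*}
h_s(x):=K\big(s-L(x)\big)=\PP\{L(x)+T\le s\},\qquad s\in\R,\ x\in\R^d.
\end{align*}

\begin{lemma}[Taylor remainder]\label{lem:taylor}
For all $s\in\R$ and $x,v\in\R^d$,
\begin{align*}
\Big|h_s(x+v)-h_s(x)-v'\nabla h_s(x)-\tfrac12v'\nabla^2h_s(x)v\Big|\le26\,\|v\|_\infty^3\,\kappa\big(s-L(x)\big).
\end{align*}
\end{lemma}

\begin{lemma}[Replacement at the cost of a shift]\label{lem:swap}
Let $\xi,\zeta\in\R^d$ be centered random vectors with the same covariance matrix. If $702(\E\|\xi\|_\infty^3+\E\|\zeta\|_\infty^3)\le a\le1$, then
\begin{align*}
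\E h_s(x+\xi)\le\E h_{s+a}(x+\zeta)\qquad\text{for all }s\in\R,\ x\in\R^d.
\end{align*}
\end{lemma}

\subsection{An anti-concentration inequality}

\begin{lemma}[\citealp{V26}]\label{lem:anti}
The map $t\mapsto\PP\{\|Z\|_\infty\le t\}$ is Lipschitz on $\R$ with constant $4\ell/\bar\sigma$.
\end{lemma}

\section{Proofs of the results in Section~\ref{sec:vec}}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:counter}}]
This is the first example of Appendix~\ref{app:ex}; see \eqref{eq:ex1}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:main}}]
By Lemma~\ref{lem:anti} and \eqref{eq:poincare} it suffices to prove \eqref{eq:mainD}. Chebyshev's inequality and \eqref{eq:poincare} give $3/4\le4\bar\sigma D\le4bD$, so \eqref{eq:mainD} is trivial when $n<\ell$. Assume $n\ge\ell$ and $b<\infty$, and put
\begin{align*}
\lambda:=23\,b\,\ell^{-1/3}n^{-1/6}.
\end{align*}

\noindent\textbf{Doubling the sample size.} Let $m\ge n$. The vectors $S_m/\lambda$ and $S_{2m}/\lambda$ are sums of $m$ independent copies of
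\begin{align*}
\xi=\frac{X_1}{\lambda\sqrt m}\qquad\text{and}\qquad\zeta=\frac{X_1+X_2}{\lambda\sqrt{2m}},
\end{align*}
respectively. These are centered and have the same covariance. By Minkowski's inequality,
\begin{align*}
702\big(\E\|\xi\|_\infty^3+\E\|\zeta\|_\infty^3\big)\le\frac{702(1+2^{3/2})b^3}{\lambda^3m^{3/2}}\le a_m:=\frac{\ell\sqrt n}{4m^{3/2}}\le1 .
\end{align*}
Replace the copies of $\xi$ by independent copies of $\zeta$ one at a time, applying Lemma~\ref{lem:swap} conditionally on the other $m-1$ summands. After $m$ steps,
\begin{align*}
\E h_s(S_m/\lambda)\le\E h_{s+ma_m}(S_{2m}/\lambda)\qquad\text{for all }s\in\R.
\end{align*}
The same holds with $S_m$ and $S_{2m}$ interchanged. Chain these inequalities along $m=n,2n,4n,\ldots$. The shifts add up to at most $(\ell/4)\sum_{j\ge0}2^{-j/2}\le\ell$. The function $h_s$ is bounded, continuous, and increasing in $s$, and $S_{2^jn}$ converges weakly to $Z$ by the central limit theorem in the fixed space $\R^d$. Hence
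\begin{align*}
\E h_{s-\ell}(Z/\lambda)\le\E h_s(S_n/\lambda)\le\E h_{s+\ell}(Z/\lambda).
\end{align*}
By \eqref{eq:softmax} this gives, for all $s\in\R$,
\begin{align}\label{eq:sandwich}
\PP\{\|Z\|_\infty+\lambda T\le s-2\lambda\ell\}\le\PP\{\|S_n\|_\infty+\lambda T\le s\}\le\PP\{\|Z\|_\infty+\lambda T\le s+2\lambda\ell\}.
\end{align}

\noindent\textbf{Removing the noise.} Let $\Delta(s)=\PP\{\|S_n\|_\infty\le s\}-\PP\{\|Z\|_\infty\le s\}$, so that $\varrho_n=\sup_s|\Delta(s)|$. By \eqref{eq:sandwich},
\begin{align*}
|\E\Delta(s-\lambda T)|\le2D\lambda\ell\qquad\text{for all }s\in\R.
\end{align*}
The event $\{|T|\le1\}$ has probability $2^{-1/2}$. The first distribution function in $\Delta$ is nondecreasing and the second is $D$-Lipschitz, so on this event
\begin{align*}
\Delta(s+\lambda-\lambda T)\ge\Delta(s)-2D\lambda,\qquad\Delta(s-\lambda-\lambda T)\le\Delta(s)+2D\lambda .
\end{align*}
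Use the first inequality if $\Delta(s)\ge0$ and the second otherwise, and use $|\Delta|\le\varrho_n$ off the event. Taking expectations, we obtain
\begin{align*}
2^{-1/2}\big(|\Delta(s)|-2D\lambda\big)-(1-2^{-1/2})\varrho_n\le2D\lambda\ell .
\end{align*}
The supremum over $s$ yields $(\sqrt2-1)\varrho_n\le4D\lambda\ell$, because $\ell\ge1$. Thus $\varrho_n\le10D\lambda\ell$, which is \eqref{eq:mainD}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:sharp}}]
Apply \eqref{eq:ex2} with $m=k=\lfloor\log_4d\rfloor$ and $n$ large. Append zero coordinates to reach dimension $d$; this changes neither $\varrho_n$ nor $R_n(M)$. The upper bound on $C_d$ is \eqref{eq:main}.
\end{proof}

\section{Proofs of the results in Section~\ref{sec:ep}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Fix $\delta>0$. Let $\HH\subset\F_n$ consist of the centers of a minimal cover, together with one function of variance at least $\bar\sigma_n^2/4$. For the vector $(f(X_1)-Pf)_{f\in\HH}$ we have $\ell\le2H_n(\delta)$, $b\le2\|F_n\|_{P,3}$, and $\bar\sigma\ge\bar\sigma_n/2$. By Proposition~\ref{prop:main}, the distribution function $Q$ of $\|G_P\|_\HH$ is Lipschitz with constant $D=16H_n(\delta)/\bar\sigma_n$, and
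\begin{align*}
\gamma:=\sup_s\big|\PP\{\|\GG_n\|_\HH\le s\}-Q(s)\big|\lesssim H_n(\delta)^{5/3}\frac{\|F_n\|_{P,3}}{n^{1/6}\bar\sigma_n}.
\end{align*}
Both processes satisfy $\|\cdot\|_\HH\le\|\cdot\|_{\F_n}\le\|\cdot\|_\HH+\|\cdot\|_{\F'_{n,\delta}}$. Let $w$ be the larger of the two expectations in \eqref{eq:moduli}. By Markov's inequality, for all $s$ and all $\eta>0$,
\begin{align*}
Q(s-\eta)-w/\eta&\le\PP\{\|G_P\|_{\F_n}\le s\}\le Q(s),\\
Q(s-\eta)-w/\eta-\gamma&\le\PP\{\|\GG_n\|_{\F_n}\le s\}\le Q(s)+\gamma .
\end{align*}
Hence $\varrho_n\le\gamma+D\eta+w/\eta$, and optimizing over $\eta$ gives $\varrho_n\le\gamma+2\sqrt{Dw}$. Finally, $w\lesssim(\psi_n(\delta)\vee\phi_n(\delta))\,\bar\sigma_n$ by \eqref{eq:moduli} and the bound $\Var(\|G_P\|_{\F_n})\le\bar\sigma_n^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sharp}}]
Sufficiency follows from Theorem~\ref{thm:main}, since $H_n(\delta)\ge1$.

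For necessity, take the second example of Appendix~\ref{app:ex} with $\varepsilon=1$. Realize $X$ as a measurable function on $[0,1]$, so that $P$ is Lebesgue measure for every $n$. Let $\F_n$ consist of the coordinates $f_{j,\nu}=U_j+\nu'V$ in \eqref{eq:build}, with envelope $F_n=\|X\|_\infty$. Define $\psi_n$ and $\phi_n$ by equality in \eqref{eq:moduli}, and take $\delta=1/\|F_n\|_{P,2}$.

First let $m=k$ and let $\rho$ be the discrete metric. Then $\F'_{n,\delta}=\{0\}$ and $H_n(\delta)\asymp k$. Letting $n\to\infty$ in \eqref{eq:ab} and using \eqref{eq:ex2}, we get $1\le C'k^{\alpha-5/3}$ with $C'$ independent of $k$. Thus $\alpha\ge5/3$.

Next let $m$ be arbitrary and let $\rho(f_{i,\mu},f_{j,\nu})=\mathbf{1}\{i\ne j\}$. Then $H_n(\delta)\asymp k$, and $\F'_{n,\delta}$ consists of the functions $(\mu-\nu)'V$. The expectations in \eqref{eq:moduli} are at most $2\E B$ and $2\E A$, and both are $\lesssim1/k$. By \eqref{eq:varY}, $\psi_n(\delta)\vee\phi_n(\delta)\lesssim1/k$. Now \eqref{eq:ab} and \eqref{eq:ex2} give
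\begin{align*}
1\le C'\big(k^{\alpha-1}m^{-2/3}+k^{\beta-1/2}\big)
\end{align*}
with $C'$ independent of $k$ and $m$. Let $m\to\infty$ and then $k\to\infty$ to conclude that $\beta\ge1/2$.
\end{proof}

\section{Proofs of the results in Section~\ref{app:aux}}\label{app:auxproofs}

Direct differentiation gives $\kappa'/\kappa=-3u/(1+u^2)$ and $\kappa''/\kappa=(12u^2-3)/(1+u^2)^2$. Also, $u\mapsto\sqrt{1+u^2}$ is $1$-Lipschitz and at least one. Hence, for all $u,w\in\R$,
\begin{align}\label{eq:kappa}
|\kappa'|\le\tfrac32\kappa,\qquad|\kappa''|\le3\kappa,\qquad(1+|w|)^{-3}\le\frac{\kappa(u+w)}{\kappa(u)}\le(1+|w|)^3 .
\end{align}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:taylor}}]
Put $r=\|v\|_\infty$, $y(t)=s-L(x+tv)$, $u=y(0)$, and $g=K\circ y$. We must bound $|g(1)-g(0)-g'(0)-g''(0)/2|$.

The first three derivatives of $t\mapsto L(x+tv)$ are the mean, the variance, and the third central moment of a variable that takes the values $\pm v_j$ with probabilities proportional to $e^{\pm(x_j+tv_j)}$. Therefore $|y'|\le r$, $|y''|\le r^2$, and $|y'''|\le2r^3$. The chain rule and \eqref{eq:kappa} give
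\begin{align*}
|g'|\le r\,\kappa(y),\qquad|g''|\le\tfrac52r^2\kappa(y),\qquad|g'''|\le\big(3+\tfrac92+2\big)r^3\kappa(y).
\end{align*}

\noindent\textbf{The case $r\le1$.} By \eqref{eq:kappa}, $\kappa(y(t))\le8\kappa(u)$ for $t\in[0,1]$. Taylor's theorem bounds the remainder by $\frac{76}{6}r^3\kappa(u)$.

\smallskip\noindent\textbf{The case $r>1$.} Here we bound the terms separately. First, $|g'(0)|+|g''(0)|/2\le3r^3\kappa(u)$. If $|u|\le2r$, then $1+u^2\le5r^2$, and so
\begin{align*}
|g(1)-g(0)|\le1\le2\cdot5^{3/2}r^3\kappa(u)\le23r^3\kappa(u).
\end{align*}
If $|u|>2r$, then $|y(t)|\ge|u|/2$ for $t\in[0,1]$, and so $|g(1)-g(0)|\le r\kappa(u/2)\le8r^3\kappa(u)$. In both subcases the total is at most $26r^3\kappa(u)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:swap}}]
Put $u=s-L(x)$. The first two moments of $\xi$ and $\zeta$ agree, and $702=26\cdot27$. So Lemma~\ref{lem:taylor} gives
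\begin{align*}
\E h_s(x+\xi)-\E h_s(x+\zeta)\le26\big(\E\|\xi\|_\infty^3+\E\|\zeta\|_\infty^3\big)\kappa(u)\le\frac{a\,\kappa(u)}{27}.
\end{align*}
On the other hand, $a\le1$ and $\E\|\zeta\|_\infty\le1$. By \eqref{eq:kappa} and Jensen's inequality,
\begin{align*}
\E h_{s+a}(x+\zeta)-\E h_s(x+\zeta)&=\E\int_0^a\kappa\big(s+t-L(x+\zeta)\big)\,dt\\
&\ge a\,\kappa(u)\,\E\big[(2+\|\zeta\|_\infty)^{-3}\big]\ge\frac{a\,\kappa(u)}{27}.
\end{align*}
Comparing the two displays proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:anti}}]
The argument is that of \citet[Propositions 3 and 5]{V26}, and its first step goes back to \citet{N03}. Let $\varphi$ be the standard normal density.

\smallskip\noindent\textbf{A scale-free bound.} We claim that every centered Gaussian vector $W\in\R^{2d}$ satisfies
\begin{align}\label{eq:scalefree}
\Psi(t')-\Psi(t)\le4\ell\,\frac{t'-t}{t}\quad\text{for }0<t<t',\qquad\text{where }\Psi(t):=\PP\{\max_jW_j\le t\}.
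\end{align}
Suppose first that the covariance matrix $\Gamma$ of $W$ is positive definite. Fix $t>0$ and put
\begin{align*}
\sigma_j^2=\Gamma_{jj},\qquad t_j=t/\sigma_j,\qquad\pi_j=\PP\{W_i\le t\ \forall i\ne j\mid W_j=t\}.
\end{align*}
Differentiating the joint distribution function along the diagonal gives $t\Psi'(t)=\sum_jt_j\varphi(t_j)\pi_j$. Consider the events
\begin{align*}
A_j=\Big\{W_j>t,\quad W_i-\Gamma_{ij}\sigma_j^{-2}(W_j-t)\le t\ \ \forall i\ne j\Big\}.
\end{align*}
The residuals $W_i-\Gamma_{ij}\sigma_j^{-2}W_j$ are jointly independent of $W_j$, so $\PP(A_j)=\bar\Phi(t_j)\pi_j$. Since $\Gamma_{ij}<\sigma_i\sigma_j$, on $A_j$ we have $(W_i-t)/\sigma_i<(W_j-t)/\sigma_j$ for all $i\ne j$. The events $A_j$ are therefore disjoint, and $\sum_j\bar\Phi(t_j)\pi_j\le1$.

For $t_j\le\sqrt{2\ell}$ use Mills' inequality $z\varphi(z)\le(1+z^2)\bar\Phi(z)$. For the other indices use that $z\varphi(z)$ decreases on $[1,\infty)$. This yields
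\begin{align*}
t\Psi'(t)\le(1+2\ell)+2d\sqrt{2\ell}\,\varphi(\sqrt{2\ell})=1+2\ell+\tfrac23\sqrt{\ell/\pi}\le4\ell,
\end{align*}
and \eqref{eq:scalefree} follows by integration.

For singular $\Gamma$, add an independent $N(0,\eta I_{2d})$ vector to $W$ and let $\eta\downarrow0$. The portmanteau theorem gives $\PP\{t<\max_jW_j<t''\}\le4\ell(t''-t)/t$ for every $t''>t'$. Now let $t''\downarrow t'$.

\smallskip\noindent\textbf{Conditioning on a coordinate of largest variance.} After rescaling and relabeling, $\Var(Z_1)=\bar\sigma^2=1$. Write $Z_j=c_jZ_1+Z_j^\perp$, where $|c_j|\le1$ and $Z^\perp$ is independent of $Z_1$. For $t>0$, conditioning on $Z_1=tv$ gives
\begin{align*}
\PP\{\|Z\|_\infty\le t\}=\int_{-1}^1\varphi(tv)\,t\Psi_v(t)\,dv,
\end{align*}
where $\Psi_v$ is the distribution function of the maximum of the $2d$ centered, jointly Gaussian variables $Z_j^\perp/(1-c_jv)$ and $-Z_j^\perp/(1+c_jv)$. For $0<t<t'$, inequality \eqref{eq:scalefree} gives
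\begin{align*}
0\le t'\Psi_v(t')-t\Psi_v(t)=(t'-t)\Psi_v(t')+t\big(\Psi_v(t')-\Psi_v(t)\big)\le(1+4\ell)(t'-t).
\end{align*}
Since $\varphi(t'v)\le\varphi(tv)\le\varphi(0)$, we conclude that
\begin{align*}
\PP\{t<\|Z\|_\infty\le t'\}\le2\varphi(0)(1+4\ell)(t'-t)\le4\ell\,(t'-t).
\end{align*}
As $\PP\{\|Z\|_\infty\le0\}=0$, the bound extends to all real $t<t'$.
\end{proof}

\end{document}
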